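\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{\LARGE\bf Federated Bandit Learning via Over-the-Air Computation:\\ A Characterization for Arbitrary Reward Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies federated contextual bandits in which $M$ devices face adversarial decision sets for $T$ iterations and reach a server through a noisy fading multiple-access channel. The reward function belongs to an arbitrary known class, and each action carries a known gain and offset. We ask when over-the-air computation can deliver the $\sqrt{MT}$ regret of pooled data with a number of channel uses that is polylogarithmic in $M$ and $T$. For classes of polynomial description length, we prove that this is possible if and only if two parameters are polynomially bounded. One is the eluder dimension. The other is a spectral dimension, the largest effective rank of a covariance over the class. Our scheme needs no sufficient statistic. It measures the data only along a few principal components of a posterior, and its regret bound does not depend on the signal-to-noise ratio. Two converses, valid for every class and every scheme, show that the eluder dimension forces synchronizations and the spectral dimension forces bandwidth. Either dimension can be exponentially larger than the other.
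\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly picks an action from a changing set and sees only the reward of that action. For a single learner, the theory reaches far beyond linear rewards. If the reward function lies in a class $\F$, then $N$ decisions cost regret $\tilde O(\sqrt{KN\ln|\F|})$ when each decision has $K$ options \cite{fr20}. For arbitrary decision sets they cost $\tilde O(\sqrt{d_EN\ln|\F|})$, where $d_E$ is the eluder dimension \cite{rvr13}.

In federated bandit learning, $M$ devices make $T$ decisions each. The aim is a total regret of order $\sqrt{MT}$, in place of the $M\sqrt T$ of isolated learning, with little communication. With adversarial contexts, bounds on the volume of communication have been obtained one model at a time. For linear rewards in dimension $d$, \cite{whcw20} sends $\tilde O(M^{1.5}d^3)$ scalars, and \cite{he22,yang26} give asynchronous and sketched schemes. The generalized linear scheme of \cite{lw22} sends $\tilde O(M^{1.5}d^3+M^2d^2\sqrt T)$ scalars, and \cite{kernel22} treats kernels. For stochastic contexts, \cite{amani23} finds the optimal cost in the linear model and asks about adversarial contexts, while \cite{shi24} reduces a general class to a federated regression routine. A small eluder dimension is known to permit rare policy updates \cite{kong21}, but this does not bound the size of the messages behind an update.

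Over-the-air computation (AirComp) uses a wireless channel to add the signals of all devices, so the time needed for an aggregation barely grows with $M$ \cite{ng07,zhu20}. Wang, Jiang, Liu, Wang and Shi \cite{source} brought it to linear bandits. Their devices superpose Gram matrices and reward vectors at event-triggered times, and their regret bound worsens with the channel noise. The case of one client and a Gaussian link is studied in \cite{mst23}. Outside bandits, communication limits are known to obstruct the detection of a hidden coordinate \cite{shamir14,bgmnw16}. When each party holds one sample, they are tied to statistical queries \cite{svw16}.

These works leave a basic question open: \emph{for which reward classes can any number of devices learn at the pooled rate over one small shared channel?} The method of \cite{source} relies on a short additive sufficient statistic, which a general class does not have. We answer the question up to polynomial factors. To our knowledge, this is the first necessary and sufficient condition of its kind.

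\begin{itemize}
\item We prove that regret $\poly\cdot\sqrt{MT}$ is attainable with polylogarithmically many channel uses exactly when the eluder dimension and the spectral dimension are both polynomial (Theorem~\ref{thm:main}).
\item We give one scheme for all classes. If $n$ principal components always explain a fraction $\alpha$ of the variance, its leading regret term is the single-learner bound times $\tilde O(1/\sqrt\alpha)$, and its cost is nearly linear in $n$ (Theorem~\ref{thm:up}).
\item We prove two converses for every class. One limits the regret attainable with few channel uses (Theorem~\ref{thm:band}), and the other the regret attainable with few synchronizations (Theorem~\ref{thm:sess}). Both allow arbitrary coding and an unlimited downlink.
\end{itemize}

\textit{Notations:} We write $N=MT$ and use $|\cdot|$ for the Euclidean norm. For a finite measure $\mu$, $\langle u,v\rangle_\mu=\sum_x\mu(x)u(x)v(x)$, with norm $\|\cdot\|_\mu$. For $A\succeq0$, $\Lambda_n(A)$ is the sum of the $n$ largest eigenvalues. By Ky Fan's principle, $\tr(JA)\le\Lambda_n(A)$ whenever $0\preceq J\preceq I$ and $\tr J\le n$. The symbol $\tilde O$ hides factors polylogarithmic in $N$ and in the displayed parameters.

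\section{System Model}

\subsection{Federated Contextual Bandits}

Let $\X$ be a finite set of items, that is, context--arm pairs. Let $\F\subset[0,1]^\X$ be a known finite class that contains an unknown $f^*$. We assume $M,T,|\X|,|\F|\ge2$. An action is a triple $a=(x,s,c)$ with item $x$, known gain $s\in[-1,1]$ and known offset $c\in[-1,1]$. We put $f(a)=sf(x)+c$.

At iteration $t$, device $i$ privately receives a finite decision set $\mathcal D_{i,t}$, selects $a_{i,t}\in\mathcal D_{i,t}$, and observes
\[
y_{i,t}=f^*(a_{i,t})+\zeta_{i,t}+\eta_{i,t}.
\]
Here $\eta_{i,t}$ is noise, and $\zeta_{i,t}$ is a small error that lets us discretize continuous models. The group regret is
\[
\mathcal R(T)=\E\sum_{i=1}^M\sum_{t=1}^T\Big(\max_{a\in\mathcal D_{i,t}}f^*(a)-f^*(a_{i,t})\Big).
\]

The usual model has $s=1$ and $c=0$, and our upper bound covers it. The converses use the gains and offsets. A linear model can absorb them into its features. For a converse about every class, some such freedom is needed: if all members of $\F$ rank the items alike, the usual model has zero regret however complex $\F$ is.

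\subsection{Communication Model}

As in \cite{source,whcw20}, synchronization is event-triggered. After each iteration any device may raise a flag. If at least one does, a \emph{session} opens, and the flags reveal nothing more. A session consists of one or more uplink channel uses, interleaved with error-free broadcasts by the server. In one use, the server receives
\[
Y=\sum_{i=1}^MH_iX_i+W,\qquad |X_i|^2\le P,\quad W\sim\mathcal{CN}(0,1).
\]
The coefficients $H_i$ are known to all parties and are i.i.d.\ over devices and uses. They satisfy $\E|H_i|^2\le1$ and $\Pp(|H_i|\ge1)\ge1/3$, which covers both Rayleigh fading and no fading. Budgets on sessions and channel uses are hard limits that hold in every run.

Our scheme uses the channel through two operations, where $n$ is a parameter.
\begin{itemize}
\item \textsc{Sum}: device $i$ holds $v_i\in[-3N^2,3N^2]$. All parties learn a number in $\big(\sum_iv_i,\ \sum_iv_i+\frac1{nN}\big]$.
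\item \textsc{Draw}: device $i$ holds a measure $p_i$ on $\X$, and $\sum_ip_i(\X)\le1/2$. All parties learn a random item that equals $x$ with probability $\sum_ip_i(x)$. With the remaining probability the draw is empty.
\end{itemize}
Lemma~\ref{lem:phy} in Appendix~\ref{app:aux} implements them reliably with $\tilde O(1+1/P)$ and $\tilde O((1+1/P)\ln|\X|)$ channel uses, respectively.

\subsection{Learning Scheme}

All parties keep a set $V\subset\F$ and a distribution $\pi$ supported on $V$. Initially $V=\F$ and $\pi$ is uniform. Define
\[
g=\E_{f\sim\pi}f,\qquad u_f=f-g,\qquad w(x)=\max_{f\in V}f(x)-\min_{f\in V}f(x),\qquad \psi(x)=\big(\sqrt{\pi(f)}\,u_f(x)\big)_{f\in\F}.
\]
Note that $|u_f|\le w$ pointwise for $f\in V$. The sessions cut time into \emph{epochs}. An iteration followed by a session is \emph{closing}, and every other iteration is \emph{open}.

\begin{alg}\label{alg}
The inputs are integers $n\le|\F|$ and $S_0$, and a number $\alpha\in(0,1]$. For a large absolute constant $C$, set
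\[
\gamma=\frac{\alpha}{10^4},\qquad \beta=\frac2\gamma\big(\ln(|\F|N^2)+4\big),\qquad m=\Big\lceil\frac{Cn\ln N}{\alpha}\Big\rceil .
\]
\emph{Local computing.} All devices use the same one of the following two rules.
\begin{itemize}
\item UCB: play an action that maximizes $\max_{f\in V}f(a)$.
\item Inverse gap weighting (IGW) \cite{al99,fr20}, for at most $K$ actions: play $a$ with probability $p(a)=1/(\nu+\Gamma\,\mathrm{gap}(a))$. Here $\mathrm{gap}(a)=\max_{a'}g(a')-g(a)$, $\Gamma=\sqrt{KN/(\beta\ln N)}$, and $\nu\in[1,K]$ normalizes $p$.
\end{itemize}
After playing $(x,s,c)$, a device raises its flag with probability $1-\exp(-s^2w(x)^2)$.

\emph{Session.} Only the observations of the current epoch are used. Empty draws contribute zero.
\begin{enumerate}
\item \emph{Weights.} Treat the open and the closing observations as two groups. For each group, obtain by \textsc{Sum} an estimate $\hat\omega$ of $\omega=\sum s^2w(x)^2$, and give its observations the weight $\tau=1/(2\max\{1,\hat\omega\})$. The measure $\mu=\sum\tau s^2\delta_x$, summed over both groups, stays distributed among the devices.
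\item \emph{Directions.} Obtain by \textsc{Sum} an estimate $\hat v$ of $v=\sum_x\mu(x)|\psi(x)|^2$. Make $m$ draws $x_l$ from $\mu|\psi|^2/(2\hat v)$. Let $(\hat\lambda_j,e_j)_{j\le n}$ be the leading orthonormal eigenpairs of
\[
\hat A=\frac{2\hat v}m\sum_l\frac{\psi(x_l)\psi(x_l)^\top}{|\psi(x_l)|^2}.
\]
Put $\lambda=\alpha\hat v/(60n)$, and define $\phi:\X\to\mathbb R^n$ by $\phi_j=e_j^\top\psi\big/\sqrt{2(\hat\lambda_j+\lambda)}$.
\item \emph{Predictions.} Make $m$ new draws $x_l$ from $\mu|\phi|^2/(2n)$. For $f\in V$, let $\hat z_f$ be the projection of $\frac{2n}m\sum_l\phi(x_l)u_f(x_l)/|\phi(x_l)|^2$ onto the unit ball.
\item \emph{Deviations.} Make one draw $x$ from $\mu w^2/2$, and put $b_f=2u_f(x)^2/w(x)^2$.
\item \emph{Measurement.} Obtain by $n$ calls of \textsc{Sum} an estimate $q$ of $\sum\tau s\,\phi(x)\,(y-g(a))$.
\item \emph{Update.} Set $\tilde\pi(f)\propto\pi(f)\exp(-|q-\hat z_f|^2/8+\gamma b_f)$. Delete from $V$ each $f$ whose values $b_f$ over all sessions so far add up to more than $\beta$. The new $\pi$ is $\tilde\pi$ conditioned on the new $V$.
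\end{enumerate}
After $S_0$ sessions, or if a step is undefined, the devices stop communicating and play arbitrarily.
\end{alg}

The measurement sees only the directions in which typical members of $\pi$ disagree, so it may miss the error $f^*-g$ completely. The bonus $\gamma b_f$ compensates for this. It promotes every hypothesis that differs from the current prediction, while the measurement removes enough weight from wrong hypotheses to pay for the average bonus. The weight of $f^*$ therefore grows with the prediction error. Since a weight is at most one, the total error is bounded.

The bonus is in the spirit of feel-good Thompson sampling \cite{zhang22}. The random trigger follows online sensitivity sampling \cite{kong21}, Step~2 uses squared-length sampling \cite{fkv04}, and the deletion rule is an online-to-confidence-set conversion \cite{aps12}.

\section{Theoretical Regret Analysis}

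\subsection{Preliminaries}

\begin{assumption}\label{as1}
The decision sets are chosen by an adversary who knows $f^*$ and sees all past actions and broadcasts, but not the private rewards.
\end{assumption}

\begin{assumption}\label{as2}
To each offered action the adversary attaches an error $|\zeta|\le1/N$ and a centered $1$-sub-Gaussian law. The noise is drawn afresh from this law.
\end{assumption}

The converses need only \emph{simple instances}. These have $\zeta=0$, standard Gaussian noise, and one fixed sequence of two-action sets shared by all devices.

\begin{definition}[Eluder dimension \cite{rvr13}, with a fixed center as in \cite{frsx21}]
For $\epsilon\in(0,1/2]$, $d_E(\epsilon)$ is the largest $d$ for which there are $\Delta\ge\epsilon$, $f_0,\dots,f_d\in\F$ and $x_1,\dots,x_d\in\X$ with
\[
|f_j(x_j)-f_0(x_j)|>\Delta,\qquad\sum_{l<j}(f_j(x_l)-f_0(x_l))^2\le\Delta^2\qquad(1\le j\le d).
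\]
If this number is zero, we set $d_E(\epsilon)=1$.
\end{definition}

\begin{definition}[Explained variance and spectral dimension]
For distributions $\mu$ on $\X$ and $\pi$ on $\F$, let $\Sigma_{\mu,\pi}=\E_\pi[u_f\otimes u_f]$ be the covariance operator of $f\sim\pi$ in $L_2(\mu)$. Put
\[
\alpha_n(\epsilon)=\min\Big\{\frac{\Lambda_n(\Sigma_{\mu,\pi})}{\tr\Sigma_{\mu,\pi}}:\ \tr\Sigma_{\mu,\pi}\ge\epsilon^2\Big\},\qquad d_S(\epsilon)=\frac1{\alpha_1(\epsilon)},
\]
with $\alpha_n(\epsilon)=1$ if no pair $(\mu,\pi)$ qualifies.
\end{definition}

\begin{remark}
The operator $\Sigma_{\mu,\pi}$ has the same nonzero eigenvalues as the matrix $A=\sum_x\mu(x)\psi(x)\psi(x)^\top$. Hence the minimum is attained, and $d_S\le|\F|$. Also $\alpha_1\le\alpha_n\le n\alpha_1$. The functions in an eluder sequence are distinct, so $d_E\le|\F|$. The quantity $d_S$ is a centered, scale-sensitive relative of the statistical query dimension \cite{blum94,feldman17}.
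\end{remark}

\begin{definition}[Scalability]
Fix $P>0$. A sequence of classes $(\F_k,\X_k)$ is \emph{scalable} if there is a polynomial $p$ with the following property. For all $k$ and all $T\ge M\ge2$, some scheme makes at most $p(k,\ln T)$ channel uses and has $\mathcal R(T)\le p(k,\ln T)\sqrt{MT}$ on every instance.
\end{definition}

\subsection{Regret Analysis}

\begin{theorem}[Characterization]\label{thm:main}
Suppose that $\ln|\F_k|+\ln|\X_k|\le\poly(k)$. The sequence is scalable if and only if
\[
d_E(\epsilon)\le\poly(k,\ln(1/\epsilon))\quad\text{and}\quad d_S(\epsilon)\le\poly(k,\ln(1/\epsilon))\qquad\text{for all }k\text{ and }\epsilon\in(0,1/2].
\]
Both conditions remain necessary if the regret bound is required only on simple instances.
\end{theorem}

The theorem follows from three quantitative bounds. Each of them holds for every class.

\begin{theorem}[Achievability]\label{thm:up}
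Let $d_E=d_E(N^{-1/2})$, $\alpha\le\alpha_n(N^{-1/2})$ and $L=\ln(|\F|N)$. Run Algorithm~\ref{alg} with $S_0=\lceil Cd_E\beta\ln N\rceil$. It opens $O(d_EL\ln N/\alpha)$ sessions and makes
\[
\tilde O\Big(\Big(1+\frac1P\Big)\frac{n\,d_EL\ln|\X|}{\alpha^2}\Big)
\]
channel uses. Its regret is
\[
\mathcal R(T)=O\bigg(\sqrt{\frac{DL\ln N}{\alpha}\,MT}+\frac{Md_EL\ln N}{\alpha}\bigg),
\]
where $D=d_E$ for UCB and $D=K$ for IGW.
\end{theorem}

\begin{theorem}[Converse for channel uses]\label{thm:band}
Consider a scheme with at most $B\ge1$ channel uses. For $\epsilon\in(0,1/2]$, put
\[
n=\big\lceil2B\ln\big((1+T)(1+MP)\big)\big\rceil,\qquad\rho=\min\Big\{\frac1{\alpha_n(\epsilon)},\sqrt M\Big\},\qquad\ell=\Big\lceil\log_2\frac4{\epsilon^2}\Big\rceil.
\]
If $\rho\ge24\ell$ and $T\ge18nM/\epsilon^4$, then on some simple instance
\[
\mathcal R(T)=\Omega\bigg(\frac1\ell\sqrt{\frac{\rho\,MT}{d_E(\epsilon)}}\bigg).
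\]
\end{theorem}

\begin{theorem}[Converse for sessions]\label{thm:sess}
Consider a scheme with at most $S\ge1$ sessions, each of unlimited length. If $d_E(\epsilon)\ge64S$ and $T\ge64S/\epsilon^2$, then on some simple instance
\[
\mathcal R(T)=\Omega\bigg(\min\bigg\{\frac{\sqrt{d_E(\epsilon)MT}}{S},\ M\sqrt{\frac{T}{S\ln M}}\bigg\}\bigg).
\]
If $\F$ is $\{0,1\}$-valued, the first term of the minimum can be dropped.
\end{theorem}

All implied constants are absolute. The proofs are in Appendices~\ref{app:up}--\ref{app:main}.

\begin{remark}
The bounds have the following consequences.
\begin{itemize}
\item The power $P$ affects only the number of channel uses in Theorem~\ref{thm:up}. For constant $\alpha$, the leading regret term equals the single-learner bounds of \cite{fr20,rvr13} up to logarithms.
\item Theorems~\ref{thm:up} and~\ref{thm:band} show the same penalty $1/\sqrt{\alpha_n}$, and both relate $n$ almost linearly to the number of channel uses.
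\item With two actions, a single learner needs no bound on the eluder dimension \cite{fr20}. Theorem~\ref{thm:sess} shows that such a bound becomes necessary once the data are distributed and sessions are rare.
\item All four theorems also hold, with $P=1$ in the formulas, for wired links on which one use carries one bit from every device. Indeed, the counts in Lemma~\ref{lem:phy} are then immediate, and in Appendix~\ref{app:band} a bit reveals at most $\ln2\le\ln(1+M)$ nats. So the same two dimensions govern the bits per device in synchronous wired schemes.
\end{itemize}
\end{remark}

\section{Examples}

\subsection{Linear and Generalized Linear Rewards}

Let $f_\theta(x)=\sigma(\theta^\top x)$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$. Assume that $\sigma:[-1,1]\to[0,1]$ satisfies $0<c_1\le\sigma'\le c_2$, and put $\kappa=c_2/c_1$. Nets of mesh $1/(2c_2N)$ give $|\zeta|\le1/N$ and $L,\ln|\X|=\tilde O(d)$. By \cite{rvr13}, $d_E=\tilde O(\kappa^2d)$.

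We claim that $\alpha_d\ge1/\kappa$. Let $u=f_\theta-f_{\theta'}$ and $h(x)=(\theta-\theta')^\top x$. Then $\langle u,h\rangle_\mu\ge c_1\|h\|_\mu^2$ and $\langle u,h\rangle_\mu\ge\|u\|_\mu^2/c_2$. So the projection of $u$ onto the linear functions has squared norm at least $\|u\|_\mu^2/\kappa$. Averaging over independent $\theta,\theta'\sim\pi$ and applying Ky Fan's principle proves the claim.

Theorem~\ref{thm:up} now gives regret $\tilde O(\kappa^{3/2}d\sqrt{MT}+\kappa^3d^2M)$ with $\tilde O((1+1/P)\kappa^4d^4)$ channel uses. The cost in \cite{lw22} grows as $M^2\sqrt T$, although that algorithm avoids enumerating the class. The case $\kappa=1$ gives the linear rewards of \cite{source}.

\subsection{Parities: Few Sessions, Exponential Bandwidth}

Let $\X=\mathbb F_2^k$ and $f_\theta(x)=\theta^\top x\bmod2$. The items of an eluder sequence are linearly independent, so $d_E\le k$ \cite{lkfs22}. For uniform $\mu$ and $\pi$, the covariance has $2^k-1$ equal nonzero eigenvalues and trace at least $1/8$. Hence $\alpha_n(1/4)\le n/(2^k-1)$.

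Fix $P$ and take $M=4^k$. At the horizons covered by Theorem~\ref{thm:band}, regret $\poly(k,\ln T)\sqrt{MT}$ requires $2^k/\poly(k,\ln T)$ channel uses. Theorem~\ref{thm:up} with $n=2^k$ attains this regret with $2^k\poly(k,\ln T)$ uses, spread over only $\poly(k,\ln T)$ sessions.

\subsection{Thresholds: Small Spectral Dimension, Exponentially Many Sessions}

Let $\X=\{1,\dots,2^k\}$, and let $\F$ consist of $f_0=0$ and the functions $f_j(x)=1\{x\ge j\}$ for $j\in\X$. The items $x_j=j$ show that $d_E=2^k$. By Theorem~\ref{thm:sess}, if $S\le2^k/64$ and $T\ge256S$, then $S$ sessions leave regret $\Omega(M\sqrt{T/(S\ln M)})$.

On the other hand, $d_S(\epsilon)=O(\ln(1/\epsilon))$. For $x\le x'$, the covariance of $f(x)$ and $f(x')$ is $g(x)(1-g(x'))$. Group the items by whether $g\le1/2$ and by the $j$ with $2^{-j-1}<\min\{g,1-g\}\le2^{-j}$. Within a group all covariances lie in $[2^{-j-2},2^{-j}]$. Testing with the indicator of the group shows that the top eigenvalue is at least a quarter of the group's contribution to the trace. Items with $\min\{g,1-g\}\le\epsilon^2/2$ hold at most half of the trace, and the others fall into $O(\ln(1/\epsilon))$ groups.

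\section{Conclusion}

The eluder and spectral dimensions together decide whether a reward class can be learned at the pooled rate with polylogarithmically many channel uses, and neither condition implies the other. Several questions remain. The quantitative bounds match only up to polynomial factors. Algorithm~\ref{alg} enumerates $\F$ and reveals sampled items to the server, so it is neither computationally efficient in general nor private. Its analysis also does not cover an adversary who reads the private rewards.

\appendices

\section{Two Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:phy}
With error probability at most $\delta$, \textsc{Sum} takes $(1+1/P)\iota$ channel uses and \textsc{Draw} takes $(1+1/P)\iota\ln|\X|$ channel uses, where $\iota$ is polylogarithmic in $nN(1+1/P)/\delta$.
\end{lemma}

\begin{proof}
We first count the devices that hold a bit equal to one, using truncated channel inversion \cite{zhu20}. A pass has $J$ slots. Each such device sends $\sqrt P/H_i$ in its first slot with $|H_i|\ge1$ and is otherwise silent. Unless some device has no such slot, which has probability at most $M(2/3)^J$, the real parts of the outputs add up to $\sqrt P$ times the count plus $\mathcal N(0,J/2)$ noise. Average $r=\lceil4J\ln(4/\delta')/P\rceil$ passes, divide by $\sqrt P$ and round. The error probability is at most $rM(2/3)^J+\delta'/2$. This is at most $\delta'$ for some $J=O(\ln(M(1+1/P)/\delta'))$.

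Bounded integers are added exactly by shifting them to be nonnegative and using one count per binary digit. For \textsc{Sum}, add the integers $\lfloor MnNv_i\rfloor+1$ and divide by $MnN$.

For \textsc{Draw}, device $i$ takes $k_i=\lceil2Mp_i(\X)\rceil$ tickets, so that $\sum_ik_i\le2M$. The server announces a uniform ticket number in $\{1,\dots,2M\}$. Its owner, if there is one, is found by binary search on the prefix sums of the $k_i$. The owner picks $x$ with probability $2Mp_i(x)/k_i$, picks the empty result otherwise, and sends its choice bit by bit. A union bound over the counts completes the proof.
\end{proof}

The next lemma is a weighted form of the counting argument in \cite{rvr13}. It serves both the upper bound and a converse.

\begin{lemma}\label{lem:el}
Let $f_0,\dots,f_J\in\F$, $x_1,\dots,x_J\in\X$ and $m_1,\dots,m_J\ge0$. Suppose that $\sum_{l\le j}m_l(f_j-f_0)^2(x_l)\le\beta'$ for every $j$. Then
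\[
\sum_jm_j(f_j-f_0)^2(x_j)\le\epsilon^2\sum_jm_j+8d_E(\epsilon)\beta'\ln(1/\epsilon).
\]
\end{lemma}

\begin{proof}
Write $d=d_E(\epsilon)$. For $\Delta\ge\epsilon$, let $Q(\Delta)$ be the total mass of the indices with $|f_j-f_0|(x_j)>\Delta$. Suppose that $Q(\Delta)>4d\beta'/\Delta^2$. Draw $2d+1$ of these indices independently, in proportion to their masses.

Call a draw $j$ good if $(f_j-f_0)^2(x_l)$, summed over the other draws $l\le j$, is at most $\Delta^2$. This sum has mean at most $2d\beta'/Q(\Delta)<\Delta^2/2$, so each draw is good with probability above $1/2$. Some outcome therefore has $d+1$ good draws. In increasing order they form an eluder sequence, which is impossible.

Hence $Q(\Delta)\le4d\beta'/\Delta^2$. The left side of the claim is at most $\epsilon^2\sum_jm_j+\int_\epsilon^12\Delta Q(\Delta)\,d\Delta$, and the bound follows.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

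A session makes $n+3$ sums and $2m+1$ draws. By Lemma~\ref{lem:phy}, the stated budget suffices to make all of them correct with probability $1-N^{-2}$.

We analyze an ideal run that has no decoding errors, no range limit in \textsc{Sum} and no cap on sessions. It halts if \eqref{eq:spec} below fails or if $f^*$ is deleted. We will see that, outside events of total probability $O(N^{-2})$, it does not halt early and agrees with the real run. These events add $O(1)$ to the regret. A subscript $*$ stands for $f^*$, and a subscript $k$ denotes the epoch.

\subsection{The Directions Capture the Posterior Variance}

Fix a session. Each group satisfies
\begin{equation}\label{eq:tau}
\frac1{2(1+\omega)}\le\tau\le\frac1{2\max\{1,\omega\}}.
\end{equation}
Hence $\|u_f\|_\mu\le\|w\|_\mu\le1$ for $f\in V$, and the draw in Step~4 is valid. Let $A=\sum_x\mu(x)\psi(x)\psi(x)^\top$. Then $\tr A=v=\E_\pi\|u_f\|^2_\mu$ and $\E\hat A=A$. Applying the definition of $\alpha_n$ to $\mu/\mu(\X)$ gives
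\begin{equation}\label{eq:alpha}
\Lambda_n(A)\ge\alpha\big(v-\mu(\X)/N\big),
\end{equation}
the inequality being trivial when its right side is not positive.

We use the following case of the matrix Bernstein inequality \cite{tropp12}. Let $A_l\succeq0$ be independent matrices of dimension at most $N$, with $\|A_l\|\le R$ and $\sum_l\E A_l\preceq I$. Then $\|\sum_l(A_l-\E A_l)\|\le1/2$, except with probability $2Ne^{-1/(10R)}$.

Apply it to the summands of $\hat A$ conjugated by $(A+\lambda I)^{-1/2}$. They act on the range of $A$, whose dimension is at most $N$, and we may take $R=2\hat v/(m\lambda)\le120/(C\ln N)$. Thus, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:spec}
\tfrac12(A+\lambda I)\preceq\hat A+\lambda I\preceq\tfrac32(A+\lambda I).
\end{equation}
Assume \eqref{eq:spec}. Since $A\preceq2(\hat A+\lambda I)$, we have
\begin{equation}\label{eq:gram}
\sum_x\mu(x)\phi(x)\phi(x)^\top\preceq I_n.
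\end{equation}
So the draws in Step~3 are valid, and $z_f=\sum_x\mu(x)\phi(x)u_f(x)$ satisfies $|z_f|\le\|u_f\|_\mu\le1$. Moreover $|\tau s\phi_j(x)|\le1$ for each observation. The inputs of Step~5 are therefore in range unless some $|\eta_{i,t}|>N$, which has probability $O(N^{-2})$.

Put $d_j=\hat\lambda_j+\lambda$ and $t_j=e_j^\top Ae_j$. By \eqref{eq:spec}, $t_j\ge\frac23d_j-\lambda$ and $\sum_{j\le n}d_j\ge\frac12\Lambda_n(A)$. Using $t_j^2\ge\frac43t_jd_j-\frac49d_j^2$, we obtain
\[
\E_\pi|z_f|^2=\sum_{j\le n}\frac{|Ae_j|^2}{2d_j}\ge\sum_{j\le n}\frac{t_j^2}{2d_j}\ge\sum_{j\le n}\Big(\frac29d_j-\frac23\lambda\Big)\ge\frac{\Lambda_n(A)}9-\frac{\alpha\hat v}{90}.
\]
Together with \eqref{eq:alpha} and $\hat v\le v+1/N$, this gives
\begin{equation}\label{eq:capt}
\E_\pi|z_f|^2\ge\frac{\alpha v}{10}-\xi,\qquad\xi=\frac{\mu(\X)+1}N .
\end{equation}

\subsection{One Update}

Condition on the earlier epochs, on the actions, errors, noise laws and length of this epoch, and on Step~2. None of these depends on the rewards of this epoch. By Assumptions~\ref{as1} and~\ref{as2}, its noises remain independent and $1$-sub-Gaussian, and they are independent of Steps~3 and~4. We claim that
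\begin{equation}\label{eq:one}
\E\Big[\frac{\pi(f^*)}{\tilde\pi(f^*)}\,e^{\gamma b_*/2}\Big]\le e^{\xi+2/N}.
\end{equation}

Let $D_f=|\hat z_f-z_f|^2\le4$. Before projection, $\hat z_f$ is the average of $m$ independent unbiased estimates of $z_f$, each with second moment at most $2n\|u_f\|_\mu^2$. The projection does not increase the error, and $2n/m\le\gamma/10$. Hence, for $f\in V$,
\begin{equation}\label{eq:mom}
\E D_f\le\frac\gamma{10}\|u_f\|_\mu^2,\qquad\E b_f=\|u_f\|_\mu^2,\qquad0\le b_f\le2.
\end{equation}

Write $q=z_*+Z+r$. Here $Z=\sum\tau s\phi(x)\eta$, and $r$ collects the errors $\zeta$ and the rounding. By \eqref{eq:gram} and Cauchy--Schwarz, $|r|\le2/\sqrt N$. By \eqref{eq:gram} and $\tau\le1$, $\E e^{\langle h,Z\rangle}\le e^{|h|^2/2}$ for every $h\in\mathbb R^n$.

Put $h_f=\hat z_f-\hat z_*$ and $r'=z_*-\hat z_*+r$, so that $|r'|^2\le2D_*+8/N$. Then
\[
|q-\hat z_f|^2-|q-\hat z_*|^2=|h_f|^2-2\langle h_f,r'+Z\rangle\ge\tfrac12|h_f|^2-2|r'|^2-2\langle h_f,Z\rangle.
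\]
By Step~6,
\[
\frac{\pi(f^*)}{\tilde\pi(f^*)}=\E_{f\sim\pi}\exp\Big(-\frac{|q-\hat z_f|^2-|q-\hat z_*|^2}8+\gamma b_f-\gamma b_*\Big).
\]
After averaging over the noise, the left side of \eqref{eq:one} is at most $e^{2/N}\E e^{U-U'}$, where
\[
U=\frac{D_*}2+\gamma b_f\in[0,2.1],\qquad U'=\frac{|h_f|^2}{32}+\frac{\gamma b_*}2\in[0,1].
\]
The expectation is now over the draws and over $f\sim\pi$. On these ranges, $e^{U-U'}\le e^U-1+e^{-U'}\le1+4U-U'/2$.

Since $\E_\pi z_f=0$, we have $\E_\pi|z_f-z_*|^2\ge\E_\pi|z_f|^2$. Also $|z_f-z_*|^2\le3(|h_f|^2+D_f+D_*)$. So \eqref{eq:capt} and \eqref{eq:mom} give
\[
\E|h_f|^2\ge\frac{\alpha v}{30}-\xi-\frac\gamma{10}\big(v+\|u_*\|_\mu^2\big).
\]
Therefore
\[
\E\Big[4U-\frac{U'}2\Big]\le\xi+\Big(\frac15+\frac1{640}-\frac14\Big)\gamma\|u_*\|_\mu^2+\Big(4\gamma+\frac\gamma{640}-\frac\alpha{1920}\Big)v\le\xi .
\]
This proves \eqref{eq:one}.

\subsection{The Confidence Sets}

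For each completed update, let
\[
Q_k=\frac{\pi_k(f^*)}{\tilde\pi_k(f^*)}\exp\Big(\frac{\gamma b_{*,k}}2-\xi_k-\frac2N\Big),
\]
and let $Q_k=1$ otherwise. By \eqref{eq:one}, the products $Q_1\cdots Q_k$ form a nonnegative supermartingale. By Ville's inequality, they all stay below $N^2$ with probability $1-N^{-2}$.

As long as $f^*$ survives, $\pi_{j+1}(f^*)\ge\tilde\pi_j(f^*)$. So the product of the ratios is at least $\pi_1(f^*)=1/|\F|$. Also $\sum_k(\xi_k+2/N)\le4$. It follows that $\sum_{j\le k}b_{*,j}\le\beta$ for every $k$, and $f^*$ is never deleted.

Next, \eqref{eq:mom} gives $\E e^{-b_f/2}\le e^{-\|u_f\|^2_\mu/4}$ for $f\in V$. Apply Ville's inequality again, with a union bound over $\F$. With probability $1-N^{-2}$, for all $k$ and all $f\in V_{k+1}$,
\begin{equation}\label{eq:err}
\sum_{j\le k}\|f-g_j\|_{\mu_j}^2\le2\sum_{j\le k}b_{f,j}+4\ln(|\F|N^2)\le3\beta .
\end{equation}
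Hence every $f\in V_k$ satisfies $\sum_{j\le k}\|f-f^*\|_{\mu_j}^2\le12\beta+\|w_k\|_{\mu_k}^2\le13\beta$.

List the observations of the completed epochs in time order, with masses $\tau s^2$. To an item $x$ of epoch $k$, attach the $f\in V_k$ that maximizes $|f-f^*|(x)$. This maximum is at least $w_k(x)/2$. Lemma~\ref{lem:el} with $f_0=f^*$ and $\epsilon=N^{-1/2}$ yields
\begin{equation}\label{eq:width}
\sum_k\|w_k\|_{\mu_k}^2\le4+208\,d_E\beta\ln N.
\end{equation}

\subsection{Sessions and Regret}

Given the actions, an iteration is open with probability $\exp(-\sum_is_i^2w(x_i)^2)$. Equivalently, epoch $k$ closes when its accumulated value of $s^2w(x)^2$ first exceeds $\vartheta_k$, where the $\vartheta_k$ are independent standard exponentials. By Chernoff and union bounds, the following hold with probability $1-O(N^{-2})$:
\[
\#\{k\le S_0:\vartheta_k\ge1\}\ge S_0/4,\qquad\sum_{k\le S_0}\vartheta_k\le2S_0,\qquad\max_{k\le T}\vartheta_k\le3\ln N.
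\]
By \eqref{eq:tau} and the subadditivity of $\omega/(1+\omega)$, a completed epoch with $\vartheta_k\ge1$ has $\|w_k\|^2_{\mu_k}\ge1/4$. For large $C$, \eqref{eq:width} then shows that fewer than $S_0$ sessions occur.

\emph{UCB.} Since $f^*\in V$, an action has regret at most $|s|w(x)\le1$. The closing iterations cost at most $MS_0$. Over the open ones, $\sum s^2w(x)^2\le2S_0$, so they cost at most $\sqrt{2NS_0}$. This is the claimed bound.

\emph{IGW.} We may assume $K\le N$. For an optimal action $a^*$, and with $\mathrm{err}(a)=f^*(a)-g(a)$,
\[
f^*(a^*)-f^*(a)=\mathrm{gap}(a)-\mathrm{err}(a)+\mathrm{err}(a^*)-\mathrm{gap}(a^*).
\]
We have $\E_p\,\mathrm{gap}\le K/\Gamma$ and $-\mathrm{err}\le1/(4\Gamma)+\Gamma\,\mathrm{err}^2$. Also
\[
\mathrm{err}(a^*)\le\frac1{\Gamma p(a^*)}+\frac\Gamma4p(a^*)\,\mathrm{err}(a^*)^2\le\frac K\Gamma+\mathrm{gap}(a^*)+\frac\Gamma4\E_p\,\mathrm{err}^2 .
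\]
So one decision has expected regret at most $3K/\Gamma+2\Gamma\,\E_p\,\mathrm{err}^2$, as in \cite{fr20}.

Let $\E_t$ and $\Pp_t$ condition on the past and on the decision sets of iteration $t$. The devices then act independently. Write $\omega_i=s_i^2w(x_i)^2\le1$ and $\varepsilon_i=\mathrm{err}(a_{i,t})^2$. If $\sum_i\E_t\omega_i>1$, the iteration closes with probability at least $1-e^{-1/2}>1/3$, and its regret is at most $4M$. Otherwise, Jensen's inequality gives
\[
\E_t[\varepsilon_i1\{t\text{ open}\}]=\E_t[\varepsilon_ie^{-\omega_i}]\prod_{j\ne i}\E_te^{-\omega_j}\ge e^{-2}\,\E_t\varepsilon_i .
\]
In both cases, the expected regret of the iteration is at most
\[
\frac{3KM}\Gamma+15\Gamma\,\E_t\Big[1\{t\text{ open}\}\sum_i\varepsilon_i\Big]+12M\,\Pp_t(t\text{ closing}).
\]
By \eqref{eq:tau}, the open iterations of a completed epoch have total squared error at most $2(1+\vartheta_k)\|f^*-g_k\|_{\mu_k}^2$. An unfinished last epoch adds at most $3\ln N$. By \eqref{eq:err}, the sum over all epochs is $O(\beta\ln N)$. The exceptional events contribute $O(1)$, because $\Gamma\le N$. Hence $\mathcal R(T)=O(KN/\Gamma+\Gamma\beta\ln N+MS_0)$, which is the claimed bound.\qed

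\section{Proof of Theorem \ref{thm:band}}\label{app:band}

\subsection{An Indistinguishability Lemma}

Consider $M$ parties with independent inputs $U_j$. Each $U_j$ consists of a vector $Z_j\sim\mathcal N(z,I)$ and private coins. The parties publish randomized messages, each depending on the sender's input and on what is already public. Let $\Pi$ be the transcript, including the public randomness. The next lemma combines the factorization of transcripts, as used in \cite{bgmnw16}, with a bound on Fisher information of the kind proved in \cite{bo21}.

\begin{lemma}\label{lem:info}
Suppose that $I(Z_j;\Pi)\le n/2$ for all $j$ when $z=0$. Fix a party $i$, and let $\Pp_z$ be the law of $(\Pi,U_i)$. If $z$ is random and $|z|^2\le\theta\le1$, then
\[
\E_z\TV(\Pp_z,\Pp_0)\le\sqrt\chi+4\chi,\qquad\chi=2\theta+2M\theta^2+2M\Lambda_n(\E zz^\top).
\]
\end{lemma}

\begin{proof}
Fix $z$, and let $L_j=\exp(\langle z,Z_j\rangle-|z|^2/2)$. The conditional density of $\Pi$ given the inputs is a product with one factor per party. So the inputs remain independent given $\Pi$, and
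\[
\frac{d\Pp_z}{d\Pp_0}=\prod_j(1+\xi_j),\qquad\xi_i=L_i-1,\qquad\xi_j=\E_0[L_j-1\mid\Pi]\quad(j\ne i).
\]
Conditional independence also gives $\E_0\xi_j\xi_l=\E_0(L_j-1)(L_l-1)=0$ for $j\ne l$.

We have $(1-\prod_j(1+\xi_j))_+\le|\sum_j\xi_j|+4\sum_j\xi_j^2$. This is trivial if some $|\xi_j|\ge1/2$, and otherwise it follows from $\ln(1+\xi)\ge\xi-\xi^2$. Hence $\TV(\Pp_z,\Pp_0)\le\sqrt{\chi_z}+4\chi_z$, where $\chi_z=\sum_j\E_0\xi_j^2$.

For $j=i$, we have $\E_0\xi_i^2\le e^\theta-1\le2\theta$. For $j\ne i$, let $\bar Z_j=\E_0[Z_j\mid\Pi]$ and $J_j=\E_0\bar Z_j\bar Z_j^\top\preceq I$. A law with mean $\bar Z$ has divergence at least $|\bar Z|^2/2$ from $\mathcal N(0,I)$. Therefore $\tr J_j\le2I(Z_j;\Pi)\le n$. Moreover,
\[
\E_0(L_j-1-\langle z,Z_j\rangle)^2=e^{|z|^2}-1-|z|^2\le\theta^2,
\]
so $\E_0\xi_j^2\le2z^\top J_jz+2\theta^2$. The matrix $J_j$ does not depend on $z$, and Ky Fan's principle gives $\E_z\chi_z\le\chi$. Jensen's inequality finishes the proof.
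\end{proof}

\subsection{A Flat Prior on a Shell}

Since $\rho>1$, some pair $(\mu_0,\pi)$ attains $\alpha_n(\epsilon)$. Define $g$, $u_f$ and $\psi$ from this $\pi$, and let $A_0=\sum_x\mu_0(x)\psi(x)\psi(x)^\top$. Then $\tr A_0\ge\epsilon^2$ and $\Lambda_n(A_0)\le\tr A_0/\rho$.

We first reduce the support. Let $\mu$ be the empirical measure of $J=\lceil8nM/\epsilon^4\rceil\le T/2$ samples from $\mu_0$, with matrix $A$. Since $|\psi|\le1$,
\[
\E\big[\|A-A_0\|_F^2+(\tr A-\tr A_0)^2\big]\le2/J.
\]
Fix an outcome in which both deviations are at most $\epsilon^2/(2\sqrt{nM})$. Then $v=\tr A$ satisfies
\[
v\ge\tfrac12\tr A_0\ge\epsilon^2/2,\qquad\Lambda_n(A)\le\Lambda_n(A_0)+\sqrt n\,\|A-A_0\|_F\le3v/\rho.
\]
Below, $\|\cdot\|$ means $\|\cdot\|_\mu$.

The functions with $\|u_f\|^2\le v/2$ contribute at most half of $v=\E_\pi\|u_f\|^2$. The others lie in at most $\ell$ shells $\{r^2/2<\|u_f\|^2\le r^2\}$ with $r^2\in\{v,2v,4v,\dots\}$. So some shell $G$ has $\pi(G)r^2\ge v/(2\ell)$. For $\pi'=\pi(\cdot\mid G)$, we have $\E_{\pi'}u_f\otimes u_f\preceq\Sigma_{\mu,\pi}/\pi(G)$, and thus
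\begin{equation}\label{eq:flat}
\Lambda_n(\E_{\pi'}u_f\otimes u_f)\le6\ell r^2/\rho\le r^2/4.
\end{equation}
In particular, $\bar f=\E_{\pi'}f$ satisfies $\|\bar f-g\|\le r/2$. It follows that $r^2/4\le\E_{\pi'}\|f-\bar f\|^2\le r^2$.

Let $w(x)=\max_{f\in G}f(x)-\min_{f\in G}f(x)$, and fix $f_0\in G$. Apply Lemma~\ref{lem:el} to the support of $\mu$, with masses $\mu(x)$ and $\beta'=4r^2$, attaching to each $x$ the member of $G$ farthest from $f_0$ at $x$. This gives
\[
\|w\|^2\le4\epsilon^2+128\,d_E(\epsilon)r^2\ln(1/\epsilon)\le64\,d_E(\epsilon)\,\ell r^2=:\bar w^2 .
\]

For each $x$, choose by continuity a price $p(x)\in[\min_Gf(x),\max_Gf(x)]$ such that
\[
\E_{\pi'}(f(x)-p(x))_+^2=\E_{\pi'}(p(x)-f(x))_+^2.
\]
If $p\ge\bar f$ at $x$, then at this point
\[
(p-\bar f)^2\le\E_{\pi'}(p-f)_+^2=\E_{\pi'}(f-p)_+^2\le\E_{\pi'}(f-\bar f)^2.
\]
The other case is symmetric. Hence $\|p-\bar f\|\le r$, and
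\begin{equation}\label{eq:price}
\|f-p\|^2\le7r^2\quad(f\in G),\qquad\E_{\pi'}\|f-p\|^2\ge r^2/4.
\end{equation}

\subsection{The Instance}

Let $\theta=c_0\rho/(\ell M)$ for a small absolute constant $c_0$. For $x$ in the support of $\mu$, put
\[
k_x=\Big\lceil\frac{T\mu(x)(w(x)^2+\bar w^2)}{4\bar w^2}\Big\rceil,\qquad s_x=\sqrt{\frac{\theta\mu(x)}{r^2k_x}}.
\]
Then $\sum_xk_x\le T/2+J\le T$ and $s_x^2\le4\theta/(r^2T)\le1$. Moreover,
\[
s_xw(x)\le\Delta:=16\sqrt{\theta\,d_E(\epsilon)\,\ell/T}.
\]
Every device is offered, $k_x$ times, the active action $(x,s_x,-s_xp(x))$ and the idle action $(x,0,0)$. In the remaining iterations both actions have zero gain and offset. Write $(x_t,s_t)$ for this schedule, and draw $f^*\sim\pi'$. For all functions $u,u'$,
\begin{equation}\label{eq:iso}
\sum_ts_t^2u(x_t)u'(x_t)=\frac\theta{r^2}\langle u,u'\rangle_\mu .
\end{equation}

Give device $j$ in advance a vector $Z_j\sim\mathcal N(z_{f^*},I)$, where $z_f=(s_tu_f(x_t))_t$. The device can simulate its rewards. It adds $s_t(g-p)(x_t)$ to $Z_{j,t}$ for the active action, and uses its coins for the idle one. By \eqref{eq:flat} and \eqref{eq:iso},
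\[
|z_f|^2\le\theta,\qquad\Lambda_n(\E_{\pi'}z_fz_f^\top)\le6\ell\theta/\rho.
\]

Now simulate the scheme in public, with the fading and the server's coins as public randomness. To locate the next session, each device announces when it would next raise its flag if no session intervened, or that it never would. This takes at most $B$ announcements per device, each with $T+1$ possible values. For each channel use, device $j$ publishes $H_jX_j+W_j$ with fresh $W_j\sim\mathcal{CN}(0,1/M)$. The sum of these messages has exactly the law of the channel output.

In the chain rule for $I(U_j;\Pi\mid(U_l)_{l\ne j})$, only the messages of device $j$ contribute. By independence of the inputs, the Gaussian capacity bound and Jensen's inequality,
\[
I(Z_j;\Pi)\le I\big(U_j;\Pi\mid(U_l)_{l\ne j}\big)\le B\ln(1+T)+B\ln(1+MP)\le n/2.
\]
So Lemma~\ref{lem:info} applies. Since $\rho\le\sqrt M$, it gives $\chi\le2c_0+2c_0^2+12c_0$. Choose $c_0$ so that $\sqrt\chi+4\chi\le1/112$.

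Fix a device $i$. Its actions are a function of $(\Pi,U_i)$. Let $\mathcal L_f$ be the sum of $s_t^2(f-p)^2(x_t)$ over the iterations in which its action is suboptimal for $f$. All gaps are at most $\Delta$, so its regret under $f$ is at least $\mathcal L_f/\Delta$.

By \eqref{eq:price} and \eqref{eq:iso}, $\mathcal L_f\le7\theta$. By the choice of $p$, every fixed action sequence has
\[
\E_{\pi'}\mathcal L_f=\frac{\theta}{2r^2}\E_{\pi'}\|f-p\|^2\ge\frac\theta8.
\]
The same bound thus holds when the actions are drawn under $\Pp_0$. Passing from $\Pp_0$ to $\Pp_{z_f}$ loses at most $7\theta/112=\theta/16$ on average over $f\sim\pi'$. Summing over the devices, the average regret is at least
\[
\frac{M\theta}{16\Delta}=\frac1{256\,\ell}\sqrt{\frac{c_0\rho MT}{d_E(\epsilon)}}.
\]
Some $f^*\in G$ has at least this regret.\qed

\section{Proof of Theorem \ref{thm:sess}}\label{app:sess}

The idea is to hide, in one of many time windows, a change that no single device can notice.

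Take an eluder sequence of length $d=d_E(\epsilon)$ at a level $\Delta\ge\epsilon$, and put $D=32S$. Select $2D\le d$ of its indices uniformly at random. For a selected $j$, the sum of $(f_j-f_0)^2(x_l)$ over the selected $l<j$ has mean at most $2D\Delta^2/d$. Fix a selection in which the average of these sums is at most this value, and keep the $D$ indices with the smallest sums. After relabeling,
\begin{equation}\label{eq:thin}
|f_j-f_0|(x_j)>\Delta,\qquad\sum_{l<j}(f_j-f_0)^2(x_l)\le4D\Delta^2/d\qquad(j\le D).
\end{equation}

Let $k=\lfloor T/D\rfloor\ge\max\{\epsilon^{-2},T/(2D)\}$, and put
\[
\theta=\min\Big\{\frac d{200DM},\frac1{50\ln(100M)}\Big\},\qquad\delta=\sqrt{\theta/k}\le\frac\epsilon2,\qquad s_j=\frac\delta{f_j(x_j)-f_0(x_j)}.
\]
Then $|s_j|\le\delta/\Delta\le1/2$. Form $D$ consecutive windows of $k$ iterations. In window $j$, offer every device the active action $(x_j,s_j,-s_jf_0(x_j)-\delta/2)$ and an idle action of mean zero. The active action has mean $-\delta/2$ under $f_0$ and $\delta/2$ under $f_j$. Any leftover iterations offer only idle actions.

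At most $S$ sessions occur. So there is a window $j$ in which, under $f_0$, a flag is raised with probability at most $1/32$. Let $\Pp_0$ and $\Pp_j$ be the laws under $f_0$ and $f_j$.

Let $\mathcal H$ consist of all coins, all channel randomness, the idle rewards, and the potential active rewards of the earlier windows. Let $Z_i\in\mathbb R^k$ be the potential active rewards of device $i$ in window $j$. The \emph{isolated run} of device $i$ is its behavior in this window if no session intervenes. It is a function of $(\mathcal H,Z_i)$. A flag is raised in the window exactly when some isolated run raises one.

By \eqref{eq:thin}, the Kullback--Leibler divergence between the two laws of $(\mathcal H,Z_i)$ is at most
\[
\frac{Mk}2\cdot\frac{\delta^2}{\Delta^2}\cdot\frac{4D\Delta^2}d+\frac\theta2\le\frac1{50}.
\]
By Pinsker's inequality, their total variation distance is at most $0.1$.

We next show that the flags together also fail to detect the change reliably. Let $q_i$ and $q_i'$ be the probabilities, given $\mathcal H$, that the isolated run of device $i$ raises a flag under $\Pp_0$ and $\Pp_j$. Under $\Pp_j$, the log-likelihood ratio of $Z_i$ is $\mathcal N(\theta/2,\theta)$. It exceeds $\ln2$ with probability at most $e^{-1/(8\theta)}\le1/(100M)$. Hence
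\[
q_i'\le2q_i+\frac1{100M}.
\]
The isolated runs are independent given $\mathcal H$. By Markov's inequality, the event $1-\prod_i(1-q_i)>1/8$ has $\Pp_0$-probability at most $1/4$, and so $\Pp_j$-probability at most $0.35$. Outside this event, $\sum_iq_i\le\ln(8/7)$ and $\sum_iq_i'\le0.28$. Thus, under $\Pp_j$, a flag is raised in the window with probability at most $0.63$.

Let $E_i$ be the event that the isolated run of device $i$ is active at least $k/2$ times. Then $\Pp_0(E_i)+\Pp_j(E_i^c)\ge0.9$, and therefore
\[
\Pp_0(E_i,\text{ no flag})+\Pp_j(E_i^c,\text{ no flag})\ge0.9-\tfrac1{32}-0.63>0.2 .
\]
On either event, the isolated run is the real one, and the device has regret at least $k\delta/4$. So the regrets under $f_0$ and $f_j$ add up to at least $M\sqrt{\theta k}/20$, which gives the stated bound.

If $\F$ is $\{0,1\}$-valued, then $\Delta<1$ and the sums in \eqref{eq:thin} vanish. We may then take $\theta=1/(50\ln(100M))$, which removes the first term of the minimum.\qed

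\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For sufficiency, apply Theorem~\ref{thm:up} with UCB, $n=1$ and $\alpha=1/d_S(N^{-1/2})$. When $T\ge M$, we have $M\le\sqrt{MT}$ and $\ln N\le2\ln T$. Both the cost and the regret then have the required form.

For necessity, let $p$ witness scalability, and fix $k$ and $\epsilon$. Call a quantity small if it is bounded by a polynomial in $k$ and $\ln(1/\epsilon)$. Take $M=|\F_k|^2$, so that $\ln M$ is small, and let $B=S=\lceil p(k,\ln T)\rceil$. The horizon conditions of Theorems~\ref{thm:band} and~\ref{thm:sess} ask only that $T\ge\poly(k,\ln T)M/\epsilon^4$. So they hold for some $T\ge M$ with $\ln T$ small. Then $B$, $S$, $n$ and $\ell$ are small.

Since $M\ge d_E(\epsilon)$, Theorem~\ref{thm:sess} shows that either $d_E(\epsilon)<64S$ or
\[
p(k,\ln T)=\Omega\Big(\frac1S\sqrt{d_E(\epsilon)/\ln M}\Big).
\]
In both cases $d_E(\epsilon)$ is small.

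Since $1/\alpha_n(\epsilon)\le|\F_k|=\sqrt M$, Theorem~\ref{thm:band} has $\rho=1/\alpha_n(\epsilon)\ge d_S(\epsilon)/n$. It shows that either $\rho<24\ell$ or $\rho=O(p(k,\ln T)^2\ell^2d_E(\epsilon))$. In both cases $d_S(\epsilon)$ is small. Only simple instances were used.\qed

\end{document}
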